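# Fictitious Play between Competition and Cooperation: A Sharp Threshold for Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) showed that fictitious play (FP) converges on every combination $\lambda\mathbf P+(1-\lambda)\mathbf H$ of a game's potential and harmonic components, provided the game is equivalent to a zero-sum or an identical interest game. We ask how much of this survives for a typical game. We take $n\times n$ games with independent standard Gaussian payoffs, fix $\lambda$, let $n\to\infty$, and measure errors relative to the largest payoff.

For $\lambda<1/2$, with high probability every FP trajectory visits an $\varepsilon$-equilibrium in every time window $[t,Ct]$, where $C$ does not depend on $n$. For $\lambda>1/2$ with $\lambda\ne1$, with high probability some prior beliefs lead FP into a stable cycle whose error stays above a constant. Thus a recurrent, approximate form of their theorem extends to the competitive side, and even this form fails on the cooperative side. The point $\lambda=1/2$ is not covered.

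## 1 Introduction

In fictitious play [Brown, 1951], each player repeatedly best responds to the opponent's past average play. The process converges to equilibrium in zero-sum games [Robinson, 1951] and in potential games [Monderer and Shapley, 1996], but not in general [Shapley, 1964].

The Hodge decomposition [Candogan et al., 2011] splits a game into a potential component $\mathbf P$, a harmonic component $\mathbf H$ and a non-strategic remainder. The games $\lambda\mathbf P+(1-\lambda)\mathbf H$ form a line from pure competition at $\lambda=0$ to pure cooperation at $\lambda=1$. Chen et al. [2022, Theorem 3] proved that FP converges on the whole line if the original game is strategically equivalent to a zero-sum or an identical interest game.

However, once each player has three actions, such games have measure zero. For other lines, Chen et al. plot the approximation error of FP against $\lambda$ in Shapley's game and conjecture that it has a single peak. This leaves a basic question: on which part of a typical line does FP come close to equilibrium?

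**Our techniques and results.** We answer this question for large Gaussian games, in the worst case over initial beliefs. Both halves of the answer rest on one budget. Unusually large payoffs have a cost, each action can pay one unit, and being a best response to a concentrated belief uses up that unit. When $\lambda>1/2$, one cell can serve both players at a discount. When $\lambda<1/2$, doing so costs extra.

For fixed $\lambda$, the following hold with probability tending to one.

- For $\lambda<1/2$, every FP trajectory, from every prior and under every tie-breaking rule, visits an $\varepsilon$-equilibrium in every window $[t,C(\lambda,\varepsilon)t]$ (Theorem 1). This is a statement about recurring visits, not about convergence.
- For $\lambda>1/2$ with $\lambda\neq1$, an open set of priors of bounded weight leads to a cycle whose error is eventually at least $c(\lambda)>0$ (Theorem 2).
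- For $1/2<\lambda<(3-\sqrt3)/2\approx0.634$, such a cycle is also reached under the exact update rule of Chen et al., which gives the prior no weight.

The first result is the harder one. A trajectory may run for arbitrarily long and depend on the entire payoff matrix, so we cannot reveal payoffs as play proceeds. We instead prove a deterministic statement about all matrices that respect the budget.

**Related works.** In the worst case, FP can keep an error close to half the payoff range forever [Goldberg et al., 2013]. Conitzer [2009] observed experimentally that it does much better on random games. Candogan et al. [2013] bound its error in games that are close to potential games in the maximum norm. For fixed $\lambda\ne1$, that distance does not vanish in our model.

Rinott and Scarsini [2000] showed that large Gaussian games have many pure equilibria under positive payoff correlation, and none under negative correlation. Our threshold is at the same place, but FP is guaranteed to do well on the side *without* pure equilibria. Best-response dynamics in random games is analyzed by Mimun et al. [2024] and Karelas et al. [2026]. Unlike FP, that process remembers only the last profile. Galla and Farmer [2013] and Pangallo et al. [2019] study learning in correlated random games by statistical physics and simulation. Bichler et al. [2025] find numerically that a larger potential component helps mirror descent reach pure equilibria, which is a different criterion from ours.

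Our lower bound uses three existing ideas:

- the second-moment method for small subgraphs [Bollobás, 1981];
- linear return maps for FP cycles [Shapley, 1964; Krishna and Sjöström, 1998];
- an action played once to set initial scores, as in Abernethy et al. [2026].

**Paper organization.** Section 2 sets up the model. Section 3 treats the competitive side and Section 4 the cooperative side. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $s^+=\max(s,0)$, and $\Delta_n$ for the simplex. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.1 Games and approximate equilibria

In a game $(A,B)$, the error and the best response utility of a pair $(p,q)\in\Delta_n\times\Delta_n$ are

$$\mathrm{ME}=\max\Big\{\max_i(Aq)_i-p^\top Aq,\ \max_j(B^\top p)_j-p^\top Bq\Big\},\qquad U=\max_i(Aq)_i+\max_j(B^\top p)_j .$$

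The pair is an $\varepsilon$-equilibrium if $\mathrm{ME}\le\varepsilon$.

### 2.2 The Hodge line of a random game

Let $A^0,B^0$ be $n\times n$ matrices with independent $N(0,1)$ entries, and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The Hodge components of $(A^0,B^0)$ are

$$\mathbf H=\tfrac12\big(\Pi(A^0-B^0)\Pi,\ -\Pi(A^0-B^0)\Pi\big),\qquad \mathbf P=(\Pi A^0,B^0\Pi)-\mathbf H .$$

We rescale the line, which does not affect FP:

$$\mathbf G(\lambda)=\frac{\lambda\mathbf P+(1-\lambda)\mathbf H}{\sqrt{(\lambda^2+(1-\lambda)^2)\ln n}} .$$

Define the vectors $z_{ij}=(A^0_{ij}+B^0_{ij},\,A^0_{ij}-B^0_{ij})/(2\sqrt{\ln n})$. They are independent, with density $(\ln n/\pi)\,n^{-\|z\|^2}$ on $\mathbb R^2$. Let $a$ and $b$ be the unit vectors along $(\lambda,1-\lambda)$ and $(\lambda,\lambda-1)$. From now on,

$$A_{ij}=\langle a,z_{ij}\rangle,\qquad B_{ij}=\langle b,z_{ij}\rangle,\qquad \rho=\langle a,b\rangle=\frac{2\lambda-1}{\lambda^2+(1-\lambda)^2}.$$

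W.h.p. all row and column means of $A^0,B^0$ are $O(\sqrt{\ln n/n})$. Hence

$$\mathbf G(\lambda)\text{ and }(A,B)\text{ differ by }O(n^{-1/2})\text{ in every entry.}\tag{1}$$

The largest absolute payoff tends to $\sqrt2$ in probability. So, up to a constant, errors in $\mathbf G(\lambda)$ are errors relative to the largest payoff.

### 2.3 Discrete-time and continuous-time fictitious play

A *prior of weight* $t_0\in\{0,1,\dots\}$ is a pair of beliefs $(p(t_0),q(t_0))$. For $t\ge t_0$, discrete-time FP (DFP) sets

$$p(t+1)=\frac{t\,p(t)+e_i}{t+1},\qquad q(t+1)=\frac{t\,q(t)+e_j}{t+1},$$

where $i$ is any best response to $q(t)$ and $j$ is any best response to $p(t)$. Chen et al. write this rule with $t_0=0$. Continuous-time FP (CFP) starts at $t_0\ge1$ and follows $t\dot p=\alpha-p$, $t\dot q=\beta-q$, where $\alpha,\beta$ are mixed best responses.

We treat both in logarithmic time $\tau=\ln t$.

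**Definition 1.** A *$\delta$-path* is a solution of $\dot p=\alpha-p$, $\dot q=\beta-q$ with measurable $\alpha(\tau),\beta(\tau)\in\Delta_n$. For almost every $\tau$, these must be supported on actions that are within $\delta$ of a best response in $(A,B)$.

For DFP, we interpolate $t\,p(t)$ and $t\,q(t)$ linearly. By (1), both processes on $\mathbf G(\lambda)$ are then $O(1/t+n^{-1/2})$-paths from time $t$ onward.

## 3 Approximate equilibria on the competitive side

In this section $\lambda<1/2$, and $\kappa=-\rho\in(0,1]$.

**Theorem 1.** *Fix $\lambda<1/2$ and $\varepsilon>0$. There is $C=C(\lambda,\varepsilon)$ such that w.h.p. the following holds for every DFP and every CFP on $\mathbf G(\lambda)$. For every $t\ge\max(t_0,1)$, there is a time in $[t,Ct]$ at which $\mathrm{ME}\le\varepsilon$ and $U\le\varepsilon$.*

### 3.1 Regular arrays

Randomness enters through two properties only.

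**Definition 2.** Let $0<\delta\le1$. An array $(z_{ij})$ is *$\delta$-regular* if:

- **(R1)** $\sum_{i\in I,j\in J}\|z_{ij}\|^2\le|I|+|J|+\delta|I||J|$ for all sets $I$ of rows and $J$ of columns;
- **(R2)** $\max_i(Aq)_i\ge\|q\|-\delta$ and $\max_j(B^\top p)_j\ge\|p\|-\delta$ for all $p,q\in\Delta_n$.

By (R1), all payoffs lie in $[-2,2]$. Let $f,g$ be nonnegative vectors. Integrating (R1) over their level sets, and then applying Cauchy–Schwarz, gives

$$\sum_{i,j}f_ig_j\|z_{ij}\|^2\le Q:=\|f\|_1\|g\|_\infty+\|f\|_\infty\|g\|_1+\delta\|f\|_1\|g\|_1,\tag{2}$$

$$\sum_{i,j}f_ig_j\|z_{ij}\|\le(\|f\|_1\|g\|_1Q)^{1/2}.\tag{3}$$

**Lemma 1.** *For every fixed $\delta$, the Gaussian array is $\delta$-regular w.h.p.*

Theorem 1 follows from the next statement, which is deterministic.

**Proposition 1.** *For every $r>0$ there are $\delta,T>0$ with the following property. On a $\delta$-regular array of any size, every $\delta$-path of duration $T$ has a time at which $\|p\|+\|q\|<r$.*

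*Proof of Theorem 1.* Take $r<1$ small, and take $\delta\le r$ and $T$ from Proposition 1. From time $O(t/\delta)$ onward, the process is a $\delta$-path. We skip one unit of logarithmic time and then apply the proposition. This gives a time $\tau$ with $\|p(\tau)\|,\|q(\tau)\|<r$ and $e^\tau\le C(\lambda,r)\,t$.

Let $\bar\alpha$ be the average of $\alpha$ over $[\tau-\sqrt r,\tau]$. Then $p(\tau)\ge e^{-1}\sqrt r\,\bar\alpha$, so $\|\bar\alpha\|_\infty\le3\sqrt r$. Each payoff $(Aq)_i$ is $4$-Lipschitz in $\tau$. Hence $\bar\alpha$ is within $\delta+8\sqrt r$ of a best response to $q(\tau)$. By (3),

$$\max_i(Aq)_i\le\delta+8\sqrt r+(3\sqrt r+r+\delta)^{1/2},\qquad|p^\top Aq|\le(2r+\delta)^{1/2}.$$

The same bounds hold for the column player, so $\mathrm{ME}$ and $U$ are at most $O(r^{1/4})$. Returning to $\mathbf G(\lambda)$, and to an integer time for DFP, changes them by $O(\delta)$. ∎

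### 3.2 Proof of Proposition 1

We argue by contradiction and pass to a limit. Some actions keep a positive weight in the limit. The remaining probability is spread over vanishingly light actions.

**Definition 3.** A *weight system* consists of the following data, indexed by $i,j\in\mathbb N$:

- an array $(z_{ij})$ satisfying (R1) with $\delta=0$ for all finite sets;
- $1$-Lipschitz functions $p_i,q_j:\mathbb R\to[0,1]$ with $\sum_ip_i\le1$ and $\sum_jq_j\le1$, such that $e^\tau p_i(\tau)$ and $e^\tau q_j(\tau)$ are nondecreasing.

Row $i$ is *active* at $\tau$ if $e^sp_i(s)$ is not constant on any neighborhood of $\tau$. The same definition applies to columns.

If $p_i(\sigma)>0$, let $\tau\le\sigma$ be the earliest time with $e^\tau p_i(\tau)=e^\sigma p_i(\sigma)$. Row $i$ is active at $\tau$, and we call $\tau$ its *last play* before $\sigma$. We write

$$\beta_j=\dot q_j+q_j,\qquad\beta_0=1-\sum_{j\ge1}\beta_j,\qquad x=p/\|p\|.$$

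Thus $\beta_0$ is the rate at which light columns are played.

**Lemma 2.** *If Proposition 1 fails, there are $r\in(0,1)$ and a weight system with $\|p\|,\|q\|\ge r$ at all times, and with $\beta_0\ge0$ almost everywhere. Whenever row $i$ is active at $\tau$,*

$$\sum_jA_{ij}q_j(\tau)-\kappa\int_{-\infty}^\tau e^{s-\tau}\beta_0(s)x_i(s)\,ds\ \ge\ \|q(\tau)\|.\tag{4}$$

*The symmetric statements hold with the players exchanged.*

The minus sign in (4) shows that light columns can only hurt a row of positive weight. To control the other columns, define

$$d_{ij}=\|z_{ij}\|^2-(A_{ij}^+)^2-(B_{ij}^+)^2 .$$

We claim that

$$d_{ij}\ge0,\qquad\text{and}\qquad d_{ij}=0,\ B_{ij}>0\ \Longrightarrow\ A_{ij}=-\kappa B_{ij}.\tag{5}$$

Drop the indices. If $A,B>0$, then

$$A^2+B^2=\langle z,Aa+Bb\rangle\le\|z\|(A^2+B^2-2\kappa AB)^{1/2},$$

so $d>0$. Otherwise at most one positive part is nonzero, so $d\ge0$. In that case $d=0$ and $B>0$ force $z=Bb$. This proves (5).

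The *excess* of a set of rows $I$ and columns $J$ is

$$\sum_{I\times J}d_{ij}+\sum_{i\in I}\Big(\sum_{j\in J}(A^+_{ij})^2-1\Big)+\sum_{j\in J}\Big(\sum_{i\in I}(B^+_{ij})^2-1\Big).$$

**Lemma 3.** *Suppose that in a weight system, $\sum_jA^+_{ij}q_j\ge\|q\|\ge r>0$ whenever row $i$ is active, and symmetrically for columns. Consider the actions with positive weight at time $\sigma$. All terms of their excess are nonnegative, and the excess is at most*

$$\frac2{r^2}\liminf_{h\to\infty}\frac{W(h)}h,\qquad\text{where }W(h)=\sum_i\max_{[\sigma-h,\sigma]}p_i+\sum_j\max_{[\sigma-h,\sigma]}q_j .$$

Since $\dot p_i\ge-p_i$, we always have

$$\max_{[\sigma-h,\sigma]}p_i\le p_i(\sigma)+\int_{\sigma-h}^\sigma p_i.\tag{6}$$

*Proof of Proposition 1.* Take the system of Lemma 2, and discard the actions whose weight is always zero.

**Step 1: the total excess is finite.** By (4), Lemma 3 applies. By (6), $W(h)\le2(1+h)$. Letting $\sigma\to\infty$ shows that the excess of all actions is at most $4/r^2$. In particular, each row of $A^+$ and each column of $B^+$ has norm at most $K=(1+4/r^2)^{1/2}$.

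**Step 2: the actions that keep returning have no excess.** Let $\Omega$ be the closure of the set of time shifts of $(p,q)$, under locally uniform convergence of each coordinate. The array stays fixed. The space $\Omega$ is compact and metrizable, and each of its points $(p^*,q^*)$ is a weight system.

Each such point satisfies the hypothesis of Lemma 3 with $r/K$ in place of $r$. Indeed, suppose row $i$ is active at $\tau$ in $(p^*,q^*)$. Then it is active in the approximating shifts at times tending to $\tau$. The beliefs at those times converge weakly in $\ell^2$ to $q^*(\tau)$. Since row $i$ of $A^+$ lies in $\ell^2$,

$$K\|q^*(\tau)\|\ge\sum_jA^+_{ij}q^*_j(\tau)\ge\max\{r,\|q^*(\tau)\|\}.$$

A continuous flow on a compact metric space has an invariant probability measure (Krylov–Bogolyubov). Take one for the shift on $\Omega$, and let $w_v$ be the expected weight of action $v$ at time $0$. Then $\sum_vw_v\le2$. By (6) with $\sigma=0$, for $h\ge1$,

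$$\mathbb E\,W(h)/h\le\sum_v\min(1/h,\,2w_v).$$

The right side tends to $0$ as $h\to\infty$. By Fatou's lemma, some $(p^*,q^*)\in\Omega$ has $\liminf W(h)/h=0$. Let $F$ be its set of actions with positive weight at time $0$. By Lemma 3, $F$ has zero excess.

**Step 3: removing the rest of the excess.** Fix a small $\eta>0$. We claim there is a finite set $Z$ of actions, disjoint from $F$, such that after deleting $Z$ all remaining rows, columns and cells satisfy

$$\sum_j(A^+_{ij})^2\le1+\eta,\qquad\sum_i(B^+_{ij})^2\le1+\eta,\qquad d_{ij}\le\eta.\tag{7}$$

By Step 1, only finitely many rows, columns and cells violate (7). We delete each violating row or column outside $F$. A violating row in $F$ has sum $1$ over the columns of $F$, so deleting finitely many columns outside $F$ repairs it. Columns are treated alike. A violating cell has an action outside $F$, which we delete.

The actions of $Z$ have weight zero in $(p^*,q^*)$ at all times up to $0$. So there is a time $\sigma$ such that, in the original system, $Z$ has total weight at most $\eta$ throughout $[\sigma-2\ln(1/r)-1,\sigma]$.

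**Step 4: the contradiction.** Since $\|p(\sigma)\|\ge r$, some row has $p_i(\sigma)\ge r^2$. For $\eta<r^2$ this row is not in $Z$. Let $\tau$ be its last play before $\sigma$. Then $p_i(\tau)\ge r^2$ and $\tau\ge\sigma-2\ln(1/r)$. On the interval $V=[\tau-r^2/2,\tau]$ we have $x_i\ge p_i\ge r^2/2$.

Let $j\notin Z$ be a column that is active at some time of $V$. At that time $\sum_lB^+_{lj}x_l\ge1$, and the rows in $Z$ contribute at most $2\eta/r$. By (7),

$$\sum_{l\notin Z}(B^+_{lj}-x_l)^2\le\eta+4\eta/r.$$

For small $\eta$ this gives $B_{ij}\ge r^2/4$. Also $d_{ij}\le\eta$. By (5) and compactness of the disc $\|z\|\le2$, for small $\eta$ we get $A_{ij}\le-c$, where $c=\kappa r^2/8$.

Now evaluate (4) at $\tau$. By (7), the positive entries of row $i$ contribute at most $\|q(\tau)\|+3\eta$.

The play during $V$ has discounted mass $\int_Ve^{s-\tau}ds\ge r^2/4$. At most $\eta$ of it is on $Z$. Each remaining unit contributes at most $-c$, either through an entry $A_{ij}\le-c$ or through the term $-\kappa\beta_0x_i$. Therefore

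$$c\,(r^2/4-\eta)\le3\eta .$$

This is false for small $\eta$. ∎

## 4 Non-convergence on the cooperative side

In this section $\lambda>1/2$ and $\lambda\ne1$, so $0<\rho<1$.

**Theorem 2.** *Fix $\lambda>1/2$ with $\lambda\ne1$. There are $c>0$ and $t_0$, depending only on $\lambda$, such that the following holds w.h.p. in $\mathbf G(\lambda)$, under every tie-breaking rule.*

*(a) From a nonempty open set of priors of weight $t_0$, DFP and CFP follow a cycle of eight profiles, and $\liminf_{t\to\infty}\mathrm{ME}\ge c$.*

*(b) If $\lambda<(3-\sqrt3)/2$, then some DFP with prior weight $0$ follows such a cycle from its second round on, and $\liminf_{t\to\infty}\mathrm{ME}\ge c$.*

### 4.1 Subgames of a random game

Since $a$ and $b$ are linearly independent, every payoff pair $(A,B)$ comes from a unique $z$. Its *cost* is

$$\|z\|^2=A^2+\frac{(B-\rho A)^2}{1-\rho^2}.$$

Call a $k\times k$ array *affordable* if every nonempty block $I\times J$ has total cost strictly below $|I|+|J|$. This is an open condition.

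**Lemma 4.** *Fix an affordable array and $\eta>0$. W.h.p. some $k$ rows and $k$ columns of $(z_{ij})$ match it to within $\eta$ in every cell, and also have the following property. Every other row has norm at most $1+\eta$ on these columns, and every other column has norm at most $1+\eta$ on these rows.*

So an outside action earns at most $(1+\eta)\|q\|+o(1)$ against a belief $q$ supported on the copy.

### 4.2 A stable cycle

Let $\theta\in(0,1]$, let $\mu>1$ solve $\mu-1/\mu=\theta$, and let $0<g<1/\mu$. Put $\theta'=\theta/(1+g)$ and consider the game

$$\Gamma=\left(\begin{bmatrix}0&0&0\\g&-1&0\\g&0&-1\end{bmatrix},\ \begin{bmatrix}0&-g&-g\\0&1&-\theta'\\0&-\theta'&1\end{bmatrix}\right).$$

For $i\in\{2,3\}$, let $i'$ be the other index. Let $u_i$ be the *lead* of row $1$ over row $i$ in the cumulative payoff $t(Aq)$. Let $v_i$ be the corresponding lead for columns.

A player chooses action $1$ when both her leads are positive. She chooses $i$ when her lead over $i$ is negative and the other is positive. At a zero lead she may choose either tied action.

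A *phase* consists of the four runs below. Each line shows the leads at the end of the run.

| Profile | Length | $u_i$ | $u_{i'}$ | $v_i$ | $v_{i'}$ |
|---|---|---|---|---|---|
| start | | $w$ | $s$ | $s'-w$ | $0$ |
| $(1,1)$ | $w/g$ | $0$ | $s-w$ | $s'$ | $w$ |
| $(i,1)$ | $s'$ | $-gs'$ | $s-w-gs'$ | $0$ | $w+\theta's'$ |
| $(i,i)$ | $gs'$ | $0$ | $s-w-gs'$ | $-gs'$ | $w+\theta s'$ |
| $(1,i)$ | $s'$ | $s'$ | $s-w-gs'$ | $0$ | $w+(\theta+g)s'$ |

The next phase exchanges $i$ and $i'$ and starts from

$$(w,s,s')\mapsto(s-w-gs',\ s',\ s+\theta s').\tag{8}$$

This map has eigenvalues $\mu$, $-1$ and $-1/\mu$. The eigenvector for $\mu$ is $(\ell,1,\mu)$, where $\ell=(1-g\mu)/(1+\mu)>0$. Halfway through its first run, the leads $(u_2,u_3,v_2,v_3)$ form the positive vector

$$\chi=(\ell/2,\ 1-\ell/2,\ \mu-\ell/2,\ \ell/2).$$

**Lemma 5.** *There are $\delta,R_*>0$, depending on $\theta$ and $g$, with the following property. Suppose the leads change at rates within $\delta$ of those in $\Gamma$, and start within $\delta R_0$ of $R_0\chi$ for some $R_0\ge R_*$. Then, in discrete or continuous time, play consists of phases $k=0,1,\dots$ with sizes $R_k$ such that:*

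1. *$1+\theta/4\le R_{k+1}/R_k\le1+2\theta$;*
2. *the run lengths in phase $k$ are within a factor $3$ of $R_k(\ell/g,\ \mu,\ g\mu,\ \mu)$;*
3. *throughout phase $k$, all leads have absolute value at most $5R_k$, and $u_{i'}\ge\ell R_k/2$.*

Such play stays away from equilibrium. For large $k$, the times $t$ in phase $k$ are $O(R_k)$. Row $i'$ was played for $\Omega(R_k)$ time in the previous phase, and it now trails row $1$ by $\Omega(R_k)$. Hence the row player's regret satisfies

$$\max_l(Aq)_l-p^\top Aq\ \ge\ p_{i'}\,u_{i'}/t=\Omega(1).\tag{9}$$

### 4.3 Proof of Theorem 2

*Part (a).* Choose $\gamma>0$ with $1/3<\gamma^2<(1+\rho)/3$. The payoff pair $(\gamma,\gamma)$ costs $2\gamma^2/(1+\rho)<2/3$. Since $\frac23|I||J|\le|I|+|J|$ for $|I|,|J|\le3$, the constant $3\times3$ array is affordable. So is the array with payoffs $\gamma+\nu\Gamma$ for small $\nu>0$.

Take $g=1-\theta$, which is allowed because $\mu<1+\theta$. We choose $\theta$, $\nu$ and $\eta$ small, in that order, and take a copy from Lemma 4. After division by $\nu$, the leads on this copy satisfy

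$$u_i/t=q_i-gq_1+O(\eta/\nu),\qquad v_i/t=gp_1-p_i+\theta'p_{i'}+O(\eta/\nu).\tag{10}$$

Choose the prior on the copy so that the main terms in (10) equal $\theta\chi$. For small $\theta$, this linear system has a solution within $O(\theta)$ of the uniform beliefs. Choose $t_0$ with $R_0=\theta t_0\ge R_*$. Lemma 5 then applies for as long as no outside action is played.

Phase $k$ lasts at least $R_k/2$. By item 1, at any time $t$ in phase $k$,

$$R_k\le\theta t_0+4\theta(t-t_0)\le4\theta t.$$

Item 3 and (10) now keep both beliefs within $O(\theta)$ of uniform. So outside actions earn at most $1/\sqrt3+O(\theta+\eta)$, while inside actions earn at least $\gamma-O(\nu+\eta)$. Since $\gamma>1/\sqrt3$, no outside action is ever played.

By (9), the error is eventually bounded below by a constant that does not depend on $n$. All the comparisons hold with a margin, so they persist for nearby priors.

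*Part (b).* The assumption gives $\rho<1/2$. Put $\gamma=\rho/(3-2\rho)$. With rows and columns labeled $0,1,2,3$, consider the payoffs

$$\begin{bmatrix}0,0&\rho f,f&0,0&0,0\\ f,\rho f&f,f&\gamma,f&\gamma,f\\0,0&f,\gamma&\gamma,\gamma&\gamma,\gamma\\0,0&f,\gamma&\gamma,\gamma&\gamma,\gamma\end{bmatrix}.$$

First let $f=1$. The seven cells in row $1$ or column $1$ are the edges of a tree on the eight actions. So a nonempty block $I\times J$ contains at most $|I|+|J|-1$ of them. Charge one unit to each of these cells. The remaining cost of the whole array is

$$\frac{1-\rho}{1+\rho}+\frac{4(\gamma-\rho)^2}{1-\rho^2}+\frac{8\gamma^2}{1+\rho}=\frac{1-\rho}{1+\rho}+\frac{8\rho^2}{(1+\rho)(3-2\rho)} .$$

This is less than $1$ for $0<\rho<1/2$. Hence the array is affordable, and it remains so for some $f\in(1,2)$.

Take $\theta=1$ and $g$ small. On the block $\{1,2,3\}^2$, add $\nu\Gamma$ with the following scaling. In the first matrix, divide row $i\in\{2,3\}$ by the $u_i$-coordinate of $\chi$. In the second, divide column $i$ by the $v_i$-coordinate. For small $\nu$ the array is still affordable. Take a copy from Lemma 4 with $\eta$ much smaller than $\nu$.

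W.h.p. every row $i$ of $\mathbf G(\lambda)$ is the unique best response to the uniform distribution on $\{j:A_{ij}>0\}$. Indeed, row $i$ earns $\Omega(1/\sqrt{\ln n})$ against it. Conditioning on row $i$ and taking a union bound shows that all other rows earn $O(n^{-1/2})$. The same holds for columns. So we can choose $(p(0),q(0))$ to make $(0,0)$ the first profile played.

After that round, all four leads equal $f+O(\eta)$. Divide each lead by $\nu$ and multiply it by its coordinate of $\chi$. This preserves signs, and hence the choice rule. The rescaled leads start at $(f/\nu)\chi+O(\eta/\nu)$ and move at the rates of $\Gamma$, up to $O(\eta/\nu)$. Lemma 5 therefore applies with $R_0=f/\nu$.

By item 2, actions $2$ and $3$ have total frequency $O(g)$ at all times, with an absolute implied constant. So action $1$ earns at least $f-O(g+\eta)$. Outside actions earn at most $1+O(\eta)$, and action $0$ earns at most $\rho f+O(\eta)$. For small $g$ and $\eta$, neither is played after the first round. The bound (9) completes the proof. ∎

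The two theorems locate the threshold.

**Corollary 1.** *Let $e_n(\lambda)$ be the supremum of $\liminf_{t\to\infty}\mathrm{ME}$ over all DFP sequences on $\mathbf G(\lambda)$, with arbitrary priors. For fixed $\lambda<1/2$, $e_n(\lambda)\to0$ in probability. For fixed $\lambda>1/2$ with $\lambda\ne1$, $e_n(\lambda)\ge c(\lambda)>0$ w.h.p.*

## 5 Conclusion and future work

For typical large games, the theorem of Chen et al. has an approximate counterpart on the side $\lambda<1/2$, with time windows that do not depend on the number of actions. No such guarantee holds beyond $1/2$, apart from the potential game at $\lambda=1$. A dominant cooperative component creates small subgames that no outside action can invade, and some of them carry stable cycles.

Several questions remain. Our arguments do not determine $e_n(1/2)$. The constant in Theorem 1 comes from compactness and is not explicit, and the theorem does not control the error between visits. Theorem 2 concerns specially chosen initial beliefs, so the behavior from a random start is a separate problem.

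## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

**(R1).** Put $\eta=\delta/8$ and $m=|I||J|\ge1$, so that $|I|+|J|\le2m$. We have $\mathbb E\,n^{(1-\eta)\|z_{ij}\|^2}=1/\eta$. By Markov's inequality and a union bound, (R1) fails for some sets of the given sizes with probability at most

$$n^{|I|+|J|}\,\eta^{-m}\,n^{-(1-\eta)(|I|+|J|+\delta m)}\le(\eta^{-1}n^{-\delta/2})^m .$$

The sum over all sizes tends to zero.

**(R2).** Fix an integer $k$ and a finite $1/k$-net of the unit sphere of $\mathbb R^k$. Take a set $J$ of $k$ columns and a net point $y$. For large $n$, each row of $A$, restricted to $J$, lies within $1/(2k)$ of $(1-1/k)y$ with probability at least $n^{-1+1/(2k)}$.

By Chernoff's bound, fewer than $k$ rows do so with probability at most $\exp(-n^{1/(2k)}/8)$. So w.h.p., for every $J$ and every unit vector $y\in\mathbb R^J$, at least $k$ rows are within $3/k$ of $y$.

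Given $q$, let $J$ hold its $k$ largest coordinates, and write $q=q_J+q'$. Then $\|q'\|_\infty\le1/k$ and $\|q'\|\le k^{-1/2}$. Let $p$ be uniform on $k$ rows within $3/k$ of $q_J/\|q_J\|$. Using (3) with $\delta=1/k$,

$$p^\top Aq\ge\|q_J\|-3/k-(3/k)^{1/2}\ge\|q\|-O(k^{-1/2}).$$

Take $k$ large. The argument for $B$ is the same. ∎

### A.2 Proof of Lemma 2

**Taking a limit.** Suppose the proposition fails for $r$. Then for each $k$ there are a $1/k$-regular array and a $1/k$-path on $[-k,k]$ with $\|p^k\|+\|q^k\|\ge r$. By (R2), played rows earn at least $\|q^k\|-2/k$, and similarly for columns. Pad the array with zero entries and unused actions, so that the index set is $\mathbb N$.

Sort the rows by decreasing $\int_{-k}^ke^{-|\tau|}p_i^k\,d\tau$, and sort the columns likewise. These integrals sum to at most $2$, and $p_i^k(\tau+s)\ge e^{-s}p_i^k(\tau)$ for $s\ge0$. Hence, on any fixed compact interval $V$ and for large $k$, the numbers $\bar p_i=\max_Vp_i^k$ and $\gamma_j=\int_V\beta_j^k$ satisfy

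$$\bar p_i\le C/i,\qquad\sum_i\bar p_i\le C,\qquad\gamma_j\le C/j,\qquad\sum_j\gamma_j\le C.\tag{11}$$

Here $C$ depends only on $V$. The symmetric bounds hold too.

Pass to a subsequence along which each $z^k_{ij}$ converges, and each weight and each player's payoff from each action converges locally uniformly. Write $S_i$ for the limit of $(A^kq^k)_i$. The limit is a weight system.

By (11), the beliefs converge in $\ell^2$, locally uniformly, so $\|p\|+\|q\|\ge r$. Also $\beta_j^k\to\beta_j$ weakly, so $\beta_0\ge0$. If $S_i(\tau)<\|q(\tau)\|$, then for large $k$ row $i$ is not played in a fixed neighborhood of $\tau$. Therefore $S_i\ge\|q\|$ whenever row $i$ is active.

**The light columns.** Suppose $p\ne0$ on $(-\infty,\tau]$. We show that $S_i(\tau)$ equals the left side of (4).

Fix $V=[\tau-M,\tau]$. For large $k$, the norm $\|p^k\|$ is bounded below on $V$. Fix a large $N$ and put $m=\lfloor\sqrt N\rfloor\ge i$. For a function $f_j(s)$, write

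$$[f]=\sum_{j>N}\int_V\beta_j^k(s)f_j(s)\,ds .$$

In the next three displays, all quantities belong to the $k$-th path, and the implied constants do not depend on $k$ or $N$. By (2) and (11),

$$\Big[\sum_{l\le m}\|z_{lj}\|^2\Big]\le[1]+O(m/N+m/k).$$

A played column satisfies $\sum_lB_{lj}x_l\ge1-O(1/k)$. We bound the contribution of the rows $l>m$ by applying (3) to $(\bar p_l)_{l>m}$ and $(\gamma_j)_{j>N}$. This gives

$$\Big[\sum_{l\le m}B_{lj}x_l\Big]\ge[1]-O\big((1/m+1/N+1/k)^{1/2}\big).$$

Since $\sum_lx_l^2=1$, expanding the square yields

$$\lim_{N\to\infty}\limsup_{k\to\infty}\Big[\sum_{l\le m}\|z_{lj}-x_lb\|^2\Big]=0 .$$

Now $\langle a,z_{ij}-x_ib\rangle=A_{ij}+\kappa x_i$. So $[\,|A_{ij}+\kappa x_i|\,]$ vanishes in the same limit. We also have

$$(A^kq^k)_i(\tau)=O(e^{-M})+\int_Ve^{s-\tau}\sum_jA_{ij}^k\beta_j^k(s)\,ds .$$

For $j>N$, replace $A^k_{ij}$ by $-\kappa x_i^k$, and use $\sum_{j>N}\beta_j^k=1-\sum_{j\le N}\beta_j^k$. Letting $k$, then $N$, then $M$ tend to infinity proves the claimed identity.

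**Both norms are bounded below.** Suppose $q(\tau)=0$. Then $q=0$, $\beta_0=1$ and $\|p\|\ge r$ at all earlier times. Take a row with $p_i(\tau)>0$. At its last play before $\tau$, the identity gives $S_i<0$, whereas activity requires $S_i\ge0$. So $q$ never vanishes. By symmetry, neither does $p$.

Finally, suppose $\|q(\tau_l)\|\to0$ for some times $\tau_l$. Recenter the $k_l$-th finite path at $\tau_l$, with $k_l$ growing fast enough. This gives another sequence of counterexamples, and its limit has $q(0)=0$. We have just excluded this. The same holds for $p$, so decreasing $r$ completes the proof. ∎

### A.3 Proof of Lemma 3

Take $\sigma=0$. Let $I$ and $J$ be the rows and columns of positive weight at time $0$. For $i\in I$, let $\tau_i$ be its last play before $0$, and put $y=q(\tau_i)/\|q(\tau_i)\|$. This unit vector is supported on $J$, and $\sum_jA_{ij}^+y_j\ge1$. Hence $\sum_{j\in J}(A^+_{ij})^2\ge1$. Together with the symmetric bound and (5), this shows that all terms of the excess are nonnegative.

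Define

$$\xi_i=e^hp_i(0),\quad\zeta_j=e^hq_j(0),\quad\varphi_i=\ln(1+\xi_i),\quad\psi_j=\ln(1+\zeta_j),\quad m_{ij}=\min(\varphi_i,\psi_j).$$

Apply (R1) to the finite sets $\{\varphi_i>s\}$ and $\{\psi_j>s\}$, and integrate over $s>0$. This gives $\sum m_{ij}\|z_{ij}\|^2\le\sum\varphi_i+\sum\psi_j<\infty$. Equivalently,

$$\sum_{I\times J}m_{ij}d_{ij}+\sum_{i\in I}D_i+\sum_{j\in J}D'_j\le0,\tag{12}$$

where $D_i=\sum_jm_{ij}(A_{ij}^+)^2-\varphi_i$ and $D'_j=\sum_im_{ij}(B^+_{ij})^2-\psi_j$.

We next bound $D_i$ from below. Summing the inequality $m_{ij}(A^+_{ij})^2\ge2\varphi_iA^+_{ij}y_j-\varphi_i^2y_j^2/m_{ij}$ over $j\in J$ gives

$$D_i\ge-\sum_jy_j^2\,\varphi_i\Big(\frac{\varphi_i}{m_{ij}}-1\Big).\tag{13}$$

We claim that

$$\zeta_j\,\varphi_i\Big(\frac{\varphi_i}{m_{ij}}-1\Big)\le2\xi_i\min(1,\xi_i).\tag{14}$$

If $\zeta_j\ge\xi_i$, the left side is zero. Otherwise put $\Delta=\varphi_i-\psi_j$. Since $\zeta_j/\psi_j\le1+\zeta_j$, the left side is at most

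$$(1+\zeta_j)(\Delta+\Delta^2)=(1+\xi_i)e^{-\Delta}(\Delta+\Delta^2)\le1+\xi_i .$$

This settles the case $\xi_i\ge1$. For $\xi_i\le1$, the left side is at most $(1+\zeta_j)\varphi_i^2\le2\xi_i^2$.

Monotonicity of $e^\tau q_j$ gives $q_j(\tau_i)\le e^{-\tau_i-h}\zeta_j$. Therefore $y_j^2\le r^{-2}q_j(\tau_i)\,e^{-\tau_i-h}\zeta_j$. Also $e^{-\tau_i-h}\xi_i=p_i(\tau_i)$. So (13) and (14) give

$$D_i\ge-2r^{-2}\,p_i(\tau_i)\min(1,\xi_i)\ge-2r^{-2}\max_{[-h,0]}p_i .$$

The last step is immediate if $\tau_i\ge-h$. If $\tau_i<-h$, it holds because $\xi_i=p_i(-h)$. The symmetric bound holds for $D'_j$.

Fix finitely many rows, columns and cells. In (12), use these lower bounds for all other rows and columns, and drop all other terms $m_{ij}d_{ij}$. Divide by $h$, and let $h\to\infty$ along a sequence attaining $\liminf W(h)/h$. For fixed $i\in I$ and $j\in J$, the ratios $\varphi_i/h$, $\psi_j/h$ and $m_{ij}/h$ tend to $1$. By Fatou's lemma, the chosen terms of the excess sum to at most $2r^{-2}\liminf W(h)/h$. The finite choice was arbitrary. ∎

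## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 4

Let $\hat z$ be the given array. A cell falls within $\eta$ of $\hat z_{ij}$ with probability $\pi_{ij}\ge n^{-\|\hat z_{ij}\|^2-o(1)}$.

Take $k$ disjoint groups of $\lfloor n/k\rfloor$ rows, and likewise for columns. Let $X$ count the copies whose $i$-th row and $i$-th column lie in the $i$-th groups. Copies that share no cell are independent. Hence

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{I,J\ne\emptyset}\frac{\lfloor n/k\rfloor^{-|I|-|J|}}{\prod_{I\times J}\pi_{ij}} ,$$

which tends to zero by affordability. So $X\ge\mathbb EX/2$ w.h.p.

Given a copy, each outside row or column violates the norm bound with probability $n^{-(1+\eta)^2+o(1)}$. The expected number of copies with a violation is therefore $o(\mathbb EX)$. By Markov's inequality, w.h.p. some copy has none. ∎

### B.2 Proof of Lemma 5

Consider first the unperturbed play from $(w,s,s')=R(\ell,1,\mu)$. All four runs have positive length. Throughout the phase, $u_{i'}\ge\mu\ell R$, and all leads have absolute value at most $4R$.

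At the end of each run exactly one lead vanishes. It crosses zero at a nonzero rate that depends only on the opponent's action, and that action does not change at the crossing. So the lead keeps moving in the same direction, and a tie affects at most one round.

Now write $(w,s,s')=R(\ell,1,\mu)+e$, where $e$ lies in the span of the other two eigenvectors of (8). Let $|e|$ be the maximum norm in that eigenbasis. By the previous paragraph, there is $\omega>0$ with the following property. If $|e|\le\omega R$, $\delta$ is small and $R$ is large, then the perturbed process makes the same four runs. Its run lengths and leads differ from the table by $O(1+\delta R)$, where the constant term covers rounding and ties.

The other two eigenvalues have modulus at most $1$. So the next phase starts from coordinates $(R',e')$ with

$$|R'-\mu R|\le K(1+\delta R),\qquad|e'|\le|e|+K(1+\delta R),$$

where $K$ depends only on $\theta$ and $g$. If $K(1+\omega)(\delta+1/R_*)\le\omega(\mu-1)$, the region $\{R\ge R_*,\ |e|\le\omega R\}$ is mapped into itself. The initial phase obeys the same estimates with $e=0$ and with its first run halved.

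Choose $\omega$ small, then $\delta$ small and $R_*$ large. Items 2 and 3 follow from the table, and item 1 follows from $\theta/2<\mu-1<\theta$. ∎
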